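# A Cache Is a Battery with Foresight: Optimal Age of Actuated Information in an Energy Harvesting Actuator Serving Many Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study an energy harvesting actuator that serves $N$ processes and divides $S$ units of storage between a data cache and a battery. We show that, for fixed $S$ and large $N$, storing data replaces knowledge of the future. Suppose that each data packet belongs to an independently and uniformly chosen process. For arbitrary data and energy arrival times, a simple causal cache policy then matches the age profile of every division of the storage, up to $3S+H$ processes. This holds even if the competitor knows all arrival times and the processes of the next $H$ packets. Conversely, a battery with such foresight imitates the cache when $H$ is large. For Bernoulli arrivals, we obtain the optimal average *age of actuation (AoA)* and *age of actuated information (AoAI)* to leading order in $N$. Without foresight, every division that includes a battery is strictly worse. When energy is scarcer than data, matching $S$ cache slots takes $(\sqrt6+o(1))S$ battery units, as $N\to\infty$ and then $S\to\infty$. The equivalence extends to finitely many unequal groups of processes, with stationary ergodic arrivals and bounded, continuous, nondecreasing age penalties.

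## I. Introduction

In goal-oriented communication, an update matters once it is acted upon. An actuator powered by energy harvesting (EH) needs both a data packet and an energy packet to act, and the two seldom arrive together. One of them must therefore be stored.

Most work on age of information with EH stores the energy. For a single source with a finite battery, optimal policies use age thresholds that depend on the battery level [4], [5]. Work on several sources has concentrated on scheduling. Serving the oldest source first is optimal in stochastic order in systems with synchronized arrivals [6], and bounds and scheduling policies for independent random arrivals are given in [7].

Nikkhah, Ephremides, and Pappas [1] equipped an EH actuator with a cache and introduced AoAI alongside AoA. They computed both averages for one process, one cache slot, one battery unit, and immediate actuation. They also observed that the averages are nearly symmetric in the data and energy rates. Further buffer configurations are analyzed in [2], and AoA is optimized for one process without a cache in [3]. These results leave a design question open: what is a cache worth compared with a battery, when each is used as well as possible?

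This paper answers the question for an actuator shared by many processes. A battery forces the actuator to accept or reject a packet on arrival. A cache lets it revoke an acceptance when a more useful packet appears. We prove that this option is asymptotically equivalent to foresight:

- For equally likely processes and arbitrary arrival times, we compare a cache with a battery that has foresight, in both directions and at finite $N$ (Theorem 1).
- For equally likely processes and Bernoulli arrivals, we find the optimal average ages to leading order (Theorem 2). We also quantify the loss of a battery without foresight (Theorem 3).
- For finitely many unequal groups, stationary ergodic arrivals, and bounded continuous age penalties, we prove the equivalence as $N\to\infty$ (Theorem 4).

Several ingredients have precedents. For packets with fixed values, it is folklore in buffer management that serving the best packet and evicting the worst needs no foresight; see [8] for that area. Here the value of a packet depends on earlier decisions, so we use a coupling in the spirit of [6]. The factor $6$ behind Theorem 3 has a Brownian counterpart. Following a Wiener process within a strip of width $w$ costs $\pi^2/w^2$ for the best Markovian pursuit [9] and $\pi^2/(6w^2)$ with foresight [10]. Our tangent prices and squared-sine battery law are modeled on [9]. The proof of Theorem 4 borrows the mixing of priority rules from [11] and the idea of virtual states from [12].

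## II. System Model

Time is slotted. As in [1], $\Lambda_1(t),\Lambda_2(t)\in\{0,1\}$ indicate the arrival of a fresh data packet and of an energy packet in slot $t$. Each data packet has a *label* in $\{1,\dots,N\}$ that names its process. The labels are i.i.d. and independent of $(\Lambda_1,\Lambda_2)$. They are uniform, except in Section III-D. *Bernoulli arrivals* means that all $\Lambda_k(t)$ are independent, with means $\lambda_k\in(0,1)$. We write $\bar\lambda=1-\lambda$.

In each slot, the actuator may actuate any cached or newly arrived packets. Each actuation consumes the packet and one stored or newly harvested energy packet. Data and energy may also be discarded. With *storage* $(K,B)$, at most $K$ data packets and $B$ energy packets are kept at the end of a slot. We set $S=K+B$. The system of [1] has $N=K=B=1$ and actuates whenever possible.

The AoA and AoAI of process $i$ at the end of slot $t$ are

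$$A_i(t)=t-a_i(t)+1,\qquad AI_i(t)=t-u_i(t)+1 .$$

Here $a_i(t)$ is the slot of its last actuation, and $u_i(t)$ is the arrival slot of its freshest actuated packet. Hence $A_i\le AI_i$, with equality if $K=0$. Initially $a_i=u_i=0$, the cache is empty, and the battery is full. For integers $x\ge0$, we define the *age profiles*

$$n_A(t,x)=\#\{i:A_i(t)>x\},\qquad n_{AI}(t,x)=\#\{i:AI_i(t)>x\}.$$

The average AoA is $\bar A=\limsup_T\frac1{NT}\sum_{t\le T}\sum_i\mathbb E A_i(t)$, and $\overline{AI}$ is defined likewise.

Policies may be randomized. A *causal* policy uses only the past and the present. An *$H$-anticipating* policy also knows the entire sequences $\Lambda_1,\Lambda_2$ and the labels of the next $H$ data packets.

The *oldest-first (OF)* policy is causal and uses storage $(S,0)$. In each slot it does the following, breaking ties by index.

1. A new packet replaces a cached packet with the same label, if there is one.
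2. If energy arrives, OF actuates the available packet whose process has the largest AoAI.
3. If more than $S$ packets remain, OF discards the one whose process has the smallest AoAI.

OF needs no knowledge of the arrival statistics.

## III. Analytical Results

### A. Caching and Foresight

**Theorem 1.** Let $\Lambda_1$ and $\Lambda_2$ be arbitrary sequences.

(a) Let $\tau$ be any $H$-anticipating policy with $K+B=S$. For all $t$ and $x$,

$$n^{\rm OF}_{AI}(t,x)\le_{\rm st} n^{\tau}_{A}(t,x)+3S+H, \tag{1}$$

where $\le_{\rm st}$ is the usual stochastic order.

(b) Let $\sigma$ be any causal policy with storage $(S,0)$, and let $H\ge1$. There is an $H$-anticipating policy $\tau$ with storage $(0,S)$ such that, for every label sequence and all $t$ and $x$,

$$\#\{i:\ AI_i^\sigma(t)\le x,\ \ AI_i^\tau(t)>AI_i^\sigma(t)\}\le Sx/H. \tag{2}$$

*Proof.* See Appendix A.

**Remark 1.** Let $f$ be any nondecreasing penalty with values in $[0,1]$. Summing (1) against the increments of $f$ gives, in every slot,

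$$\frac1N\sum_i\mathbb E f\big(AI^{\rm OF}_i(t)\big)\le\frac1N\sum_i\mathbb E f\big(A_i^\tau(t)\big)+\frac{3S+H}{N}.$$

Thus one policy is nearly optimal for both metrics, all such penalties, and all harvesting patterns. For fixed $S$, $x=O(N)$, and $1\ll H\ll N$, the errors in (1) and (2) both involve a vanishing fraction of the processes.

### B. The Optimal Average AoA and AoAI

For $0\le\alpha<1$, define

$$\varphi_S(\alpha)=\lambda_2-\frac{\bar\alpha\lambda_2}{1+\rho+\dots+\rho^S},\qquad \rho=\frac{\alpha\bar\lambda_2}{\bar\alpha\lambda_2},$$

and let

$$F(S)=\int_0^1\frac{u\,du}{\varphi_S(\lambda_1u)}. \tag{3}$$

**Theorem 2.** Consider Bernoulli arrivals, a fixed $S$, and $N\to\infty$. Then

$$\overline{AI}^{\,\rm OF}\le NF(S)+O(\log N),$$

and every $H$-anticipating policy with $K+B=S$ has

$$\bar A\ge NF(S)-O\big((1+H)\log N\big).$$

The constants depend only on $S,\lambda_1,\lambda_2$. In particular, the minimum of either average over all causal policies and all divisions of the storage is $NF(S)+O(\log N)$.

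*Proof.* See Appendix B.

### C. The Exchange Rate Between Cache and Battery

Let $G^-(B)$ and $G^+(B)$ be the lower and upper limits, as $N\to\infty$, of $\inf\overline{AI}/N$ over causal policies with storage $(0,B)$.

**Theorem 3.** Consider Bernoulli arrivals.

(a) For every $K\ge0$ and $B\ge1$, there is $\delta>0$ with the following property. For all large $N$, every causal policy with storage $(K,B)$ has $\bar A\ge N\big(F(K+B)+\delta\big)$.

(b) Suppose that $\lambda_2<\lambda_1$, and put

$$F_\infty=\frac1{2\lambda_2}+\frac{\lambda_2}{2\lambda_1^2},\qquad \gamma=\frac{\pi^2\lambda_2\bar\lambda_2^2}{\lambda_1^2}.$$

As $S\to\infty$ and $B\to\infty$, respectively,

$$F(S)-F_\infty\sim\frac{\gamma}{3S^2},\qquad G^\pm(B)-F_\infty\sim\frac{2\gamma}{B^2}. \tag{4}$$

Consequently, the smallest $B$ with $G^\pm(B)\le F(S)$ is $(\sqrt6+o(1))S$.

*Proof.* See Appendix C.

**Remark 2.** The exchange rate $\sqrt6$ is the same for all $\lambda_2<\lambda_1$. Part (a) covers the hardware of [1]: with many processes, two cache slots are strictly better than one cache slot and one battery unit.

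### D. Unequal Processes and General Harvesting

Divide the processes into a fixed number of groups $\mathcal G_m$, each of size at least $\beta N$ for a fixed $\beta>0$. A label falls in group $m$ with probability $p_m$ and is uniform within the group. Each group has a fixed continuous nondecreasing penalty $f_m:[0,\infty)\to[0,1]$. Define $J_A$ like $\bar A$, with $A_i$ replaced by $f_m(A_i/N)$ for $i\in\mathcal G_m$. Define $J_{AI}$ likewise.

**Theorem 4.** Let $(\Lambda_1,\Lambda_2)$ be jointly stationary and ergodic, with a law that does not depend on $N$. Fix $S$, and let $J_N$ be the infimum of $J_{AI}$ over causal policies with storage $(S,0)$. Let $N\to\infty$.

(a) If $H=o(N)$, then $J_A\ge J_N-o(1)$, uniformly over $H$-anticipating policies with $K+B=S$.

(b) If $H\to\infty$, then some $H$-anticipating policy with storage $(0,S)$ has $J_{AI}\le J_N+o(1)$.

*Proof.* See Appendix D.

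Unlike OF, the causal policy constructed in this proof depends on the arrival statistics and the penalties.

## IV. Numerical Results

For $\lambda_2=1/2$, the integral (3) gives

$$F(0)=\frac2{\lambda_1},\qquad F(1)=-\frac2{\lambda_1^2}\ln\Big(1-\frac{\lambda_1}2\Big),\qquad F(2)=\frac2{\lambda_1}+\frac1{\lambda_1^2}\ln\frac{1+\bar\lambda_1^2}{2}.$$

The table evaluates these expressions and $F_\infty$ at $\lambda_1=0.9$.

| $S$ | 0 | 1 | 2 | $\infty$ |
|---|---|---|---|---|
| $F(S)$ | 2.222 | 1.476 | 1.379 | 1.309 |

One slot shared by all the processes achieves about 82% of the reduction from $F(0)$ to $F_\infty$. Two slots achieve about 92%.

## V. Conclusion

When many processes share an EH actuator with fixed storage, a cache performs like a battery of the same size with foresight. For equally likely processes, the oldest-first rule attains this performance under any arrival pattern. Under Bernoulli arrivals with scarce energy, a causal battery must be about $\sqrt6$ times as large to match a large cache. These conclusions need $N$ to be large relative to the storage, and they do not determine the best design for a single process.

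## Appendix A: Proof of Theorem 1: Caching and Foresight

### 1) A queue

Let $D$ be a set of data packets arriving in an interval of slots. The *queue offered $D$* starts empty and follows

$$q(s)=\min\{S,\ (q(s-1)+1_D(s)-\Lambda_2(s))^+\}.$$

It *serves* in slot $s$ if $\Lambda_2(s)=1$ and $q(s-1)+1_D(s)\ge1$. Let $r(D)$ be its number of services. We use two facts.

**(Q1)** If $D'\subseteq D$, the queue offered $D'$ is never longer than the queue offered $D$, and it serves only when the latter does. This follows by induction on $s$.

**(Q2)** Among the packets arriving in an interval $I$, a policy actuates at most $B+\sum_I\Lambda_2$ during $I$ and at most $K$ afterwards.

Without the cap at $S$, the length $q(s)$ is the largest excess of offered packets over energy in an interval ending at $s$, or zero. Suppose that one policy actuates all the packets in $D$. By (Q2), the queue offered $D$ then loses nothing, and $|D|\le r(D)+S$.

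### 2) A comparison lemma

Give each data packet a *ticket* $z\in\{1,\dots,N\}$. A *list* is a pair $(j,q)$ of nonnegative integers, with $q\le S$ at the end of each slot. It *has room* in a slot if $q<S$ or $\Lambda_2=1$.

In each slot, a list with room may first *admit* the arriving packet, which changes its state to $(j-1,q+1)$. Then $q$ decreases by one if $\Lambda_2=1$ and $q>0$.

**Lemma 1.** Let two lists $(j,q)$ and $(j',q')$ see the same tickets and energy, with $j+q\le j'$ initially. The first admits whenever it has room and $z\le j$. The second admits only if $z\le j'+d_0$, where $d_0\ge0$. In addition, $j$ may be raised by one between slots, at most $d_1$ times in total. Then, at all times,

$$j\le j'+d_0+d_1,\qquad j+q\le j'+q'+d_0+d_1 .$$

*Proof.* Let $d$ be $d_0$ plus the number of raises so far. We show that $j\le j'+d$ and $j+q\le j'+q'+d$ are preserved. A raise clearly preserves both.

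The admission step leaves the sums unchanged. It can break the first inequality only if $j=j'+d$ and the second list admits. In that case $q\le q'$, so the first list has room. Also $z\le j'+d_0\le j$, so the first list admits too.

The energy step can break the second inequality only if it is an equality and $q'>0$. The first inequality then gives $q\ge q'>0$, so $q$ also decreases. ∎

### 3) Part (a)

The cases $x=0$ and $x>t$ are trivial. Otherwise, let $W=\{t-x+1,\dots,t\}$. Call a process *old* as long as none of its packets arriving in $W$ has been actuated. At time $t$, there are $n_{AI}(t,x)$ old processes. Old processes always have larger AoAI than the others.

*The list of OF.* Let $q$ count the old processes with a cached packet, and let $j$ count the other old processes. At the start of $W$, $j+q=N$. Before each slot, order the processes with these $j$ first, and let the ticket be the position of the arriving label. The tickets are i.i.d. uniform and independent of the history before $W$.

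OF serves packets of old processes first. It evicts one only when all $S+1$ packets in hand belong to old processes, and then $(j,q)$ is unchanged over the slot. Hence $(j,q)$ is a list that admits exactly when it has room and $z\le j$, with one correction. If OF actuates a packet that arrived before $W$, its process stays old, and $j$ is raised by one. This happens at most $S$ times.

*The list of $\tau$.* For each process that stops being old by time $t$, call the packet responsible *useful*, choosing one if there are several. Start $(j',q')$ at $(N,0)$ and admit exactly the useful packets, at their arrival. By (Q2), the list always has room for them. All useful packets are actuated by time $t$, so (Q2) also gives $q'(t)\le B$. Moreover, $j'(t)=n^\tau_{AI}(t,x)$.

Consider a packet arriving in $W$. Let $U$ be the set of old processes just before the slot in which $\tau$ first learns its label. The set $U$ depends only on earlier labels and on the randomization of $\tau$. Order the processes with $U$ first, and let the ticket be the position of the label. These tickets are again i.i.d. uniform.

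If the packet is useful, its label lies in $U$, so $z\le|U|$. When $U$ was determined, each earlier useful packet was already actuated, or was in the cache, or was one of the $H$ immediately preceding packets. Thus $|U|\le j'+K+H$, where $j'$ is taken just before the admission.

*Coupling.* Run OF on independent labels until $W$ begins. During $W$, generate its labels from the tickets of $\tau$. Both systems then have their correct laws. Lemma 1 with $d_0=K+H$ and $d_1=S$ gives

$$n^{\rm OF}_{AI}(t,x)\le n^\tau_{AI}(t,x)+B+K+H+S.$$

A process with $A_i(t)\le x<AI_i(t)$ was actuated in $W$ with a packet cached before $W$. Therefore

$$n^\tau_{AI}(t,x)\le n^\tau_A(t,x)+K, \tag{5}$$

and (1) follows.

### 4) Part (b)

Draw the randomization of $\sigma$ in advance. In slot $s$, an $H$-anticipating policy can simulate $\sigma$ through slot $s+H$. Let $\tau$ actuate the packet arriving in slot $s$ immediately if $\sigma$ actuates it by slot $s+H$, and discard it otherwise.

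The battery deficit of $\tau$ follows the uncapped queue recursion for these packets. By (Q2) applied to $\sigma$, the deficit never exceeds $S$. Hence $\tau$ is feasible.

For each process counted in (2), the freshest packet actuated by $\sigma$ arrived in the last $x$ slots and was cached for more than $H$ slots. The cache provides at most $Sx$ packet-slots in that period. This proves (2). ∎

## Appendix B: Proof of Theorem 2: The Optimal Averages

**Lemma 2.** Let $(j,q)$ be a Markov chain with $j(0)=N$ and $q$ in a fixed finite set. Given $u=j/N$, the coordinate $q$ moves according to a matrix $P_u$. In the same step, $j$ decreases by one with probability $a_q(u)$ and otherwise stays. Assume the following, with all data independent of $N$:

- $P_u$ and $a_q(u)/u$ are Lipschitz on $[0,1]$.
- $a_q(u)\ge cu$ for some $c>0$.
- Each $P_u$ has a unique stationary vector $V(u)$.

Put $\psi(u)=\sum_qV_q(u)a_q(u)$. Then

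$$\mathbb Ej(x)\le Ne^{-cx/N},\qquad \sum_{x\ge0}\mathbb Ej(x)=N^2\int_0^1\frac{u\,du}{\psi(u)}+O(N).$$

*Proof.* The first claim follows from $a_q(u)\ge cu$.

Uniqueness of the stationary vector makes $I-P_u+\mathbf 1\mathbf 1^{\mathsf T}$ invertible, and its inverse is Lipschitz on $[0,1]$. Hence $V(u)$ and $g(u)=u/\psi(u)$ are Lipschitz. So is a solution $h(u,\cdot)$ of

$$(P_u-I)h=g(u)\big(a(u)-\psi(u)\mathbf 1\big).$$

The expected one-step change of $N\int_0^ug+h(u,q)$ is

$$-a_qg+g(a_q-\psi)+O(a_q/N)=-u\big(1+O(1/N)\big).$$

Sum over all steps, using that $h$ is bounded and $\mathbb Ej(x)\to0$. ∎

The *reference list* starts at $(N,0)$ and admits exactly when it has room and $z\le j$. Write $j_*(x)$ for its first coordinate after $x$ slots.

Under Bernoulli arrivals, the reference list satisfies Lemma 2 with $c=\lambda_1\lambda_2$. With $\alpha=\lambda_1u$, its queue moves up with probability $\alpha\bar\lambda_2$ and down with probability $\bar\alpha\lambda_2$, within $\{0,\dots,S\}$. Thus $V_q\propto\rho^q$. In stationarity, the admission rate equals the rate of used energy, so

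$$\psi(u)=\lambda_2-V_0\bar\alpha\lambda_2=\varphi_S(\lambda_1u).$$

Therefore

$$\sum_{x\ge0}\mathbb Ej_*(x)=N^2F(S)+O(N). \tag{6}$$

*Lower bound.* Apply Lemma 1 to the reference list and the list of $\tau$. For $x\le t$,

$$j_*(x)\le n^\tau_{AI}(t,x)+K+H. \tag{7}$$

Together with (5), this gives

$$\mathbb En^\tau_A(t,x)\ge\mathbb Ej_*(x)-\min\{2S+H,\ Ne^{-cx/N}\}. \tag{8}$$

The minima sum to $O((1+H)N\log N)$. Since $\sum_iA_i(t)=\sum_{x=0}^tn_A(t,x)$, the lower bound follows from (6).

*Upper bound.* Lemma 1 for the list of OF and the reference list gives $\mathbb En^{\rm OF}_{AI}(t,x)\le\mathbb Ej_*(x)+2S$.

To handle large $x$, let $Y$ be the number of old processes plus the number of cached packets that arrived before $W$. These packets belong to distinct old processes, so $Y$ is at most twice the number of old processes. Also, $Y$ never increases. It decreases whenever energy arrives together with a packet of an old process, which has probability at least $cY/(2N)$. Hence

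$$\mathbb En^{\rm OF}_{AI}(t,x)\le\mathbb Ej_*(x)+\min\{2S,\ 2Ne^{-cx/(2N)}\}.$$

Summing over $x$ and using (6) completes the proof. ∎

## Appendix C: Proof of Theorem 3: The Exchange Rate

### 1) Part (a)

We exhibit a recurring arrival pattern in which a causal policy $\tau$ must guess and is sometimes wrong.

Let the ticket of a packet be the rank of its process in decreasing order of AoAI under $\tau$. Old processes come first in this order. Hence (7) holds with $H=0$ for every window, using the same tickets. Put $c=\lambda_1\lambda_2$ and $\varepsilon=c/20$. Call a packet *urgent* if $z\le N/2$, and *marginal* if $(1-2\varepsilon)N<z\le(1-\varepsilon)N$.

Cut time into frames of $4S$ slots. Suppose that a frame begins with $S$ slots of energy only, followed by $K+1\le S$ slots with a marginal packet and no energy. By then, $\tau$ has discarded or actuated one of these packets. We define two errors.

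- *Type 1:* $\tau$ has discarded one, and the next $S$ slots bring energy only.
- *Type 2:* $\tau$ has actuated one, the next $S$ slots bring urgent packets and no energy, and the following $S$ slots bring energy only.

By causality, each frame contains an error with probability at least some $\kappa>0$. This constant does not depend on $\tau$ or on $N$, for large $N$.

Start a window after slot $t_0$, and put $m(x)=n^\tau_{AI}(t_0+x,x)$. Fix $x\in[N/2,N]$. Let $D$ be the set of packets in the first $x$ slots whose tickets are at most the current $j_*$. Let $D'\subseteq D$ consist of those that $\tau$ ever actuates. Then $r(D)\le N-j_*(x)$.

Since $j_*(s)\ge N-s$, all marginal packets in the first $\varepsilon N$ slots are in $D$. In each of the first $N/4$ slots, $j_*$ decreases with conditional probability at least $3c/4$. So, with probability $1-o(1)$, between slots $N/4$ and $N/2$ the set $D$ contains every urgent packet and no marginal packet. Let $M$ count the type 1 errors in the first range and, on this event, the type 2 errors in the second range.

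In the closing energy slots of such a type 1 error, the queue offered $D$ serves $K+1$ packets, while the queue offered $D'$ serves at most $K$. For type 2, the two queues serve $S$ and at most $S-1$ packets. Indeed, by (Q2), $\tau$ actuates at most $S$ of the marginal and urgent packets together. By (Q1), $r(D')\le r(D)-M$.

Every useful packet lies in $D'$ or has a ticket in $(j_*,m]$ at its arrival. Let $X$ count all packets of the latter kind. Then $N-m(x)\le r(D')+S+X$, so

$$m(x)-j_*(x)\ge M-X-S.$$

Average over $t_0$, along a sequence of horizons for which the averages converge. Let $e(x)$ be the average of $\mathbb E[m(x)-j_*(x)+K]$. The quantity in brackets is nonnegative by (7). Put $\Sigma=\sum_{x=0}^Ne(x)$.

The average of $\mathbb EX$ is at most $\Sigma/N$. For large $N$, the average of $\mathbb EM$ is at least $\kappa'N$, where $\kappa'=\kappa\varepsilon/(5S)$. Thus $e(x)\ge\kappa'N-S-\Sigma/N$ for $N/2\le x\le N$. Summing gives $\Sigma\ge N(\kappa'N-S)/3$.

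Finally, use (5) for $x\le N$ and (8) for $x>N$. We obtain

$$N\bar A\ge N^2F(S)+\Sigma-O(N\log N),$$

which proves (a) with $\delta=\kappa'/4$.

### 2) Part (b): the cache

From here on, write $\lambda=\lambda_1$, $\mu=\lambda_2$, and $\ell(\alpha)=\min\{\alpha,\mu\}$. Direct integration gives $F_\infty=\int_0^1u\,du/\ell(\lambda u)$. Hence, for a throughput function $\phi$,

$$\int_0^1\frac{u\,du}{\phi(\lambda u)}-F_\infty=\frac1{\lambda^2}\int_0^\lambda\frac{\alpha}{\ell\phi}\,(\ell-\phi)\,d\alpha. \tag{9}$$

Summing the geometric series in $\varphi_S$ gives

$$\ell-\varphi_S=\frac{|\alpha-\mu|}{e^{(S+1)|\ln\rho|}-1}.$$

We have $\varphi_S\ge\alpha\mu$ and $|\ln\rho|\ge4|\alpha-\mu|$. Also, $\ln\rho\sim(\alpha-\mu)/(\mu\bar\mu)$ as $\alpha\to\mu$.

The range $\alpha\le\mu/2$ contributes an exponentially small amount, because there $\rho/\alpha$ is bounded and $\rho$ is bounded away from $1$. On the remaining range, substitute $\alpha=\mu+\mu\bar\mu v/S$. Dominated convergence yields

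$$S^2\big(F(S)-F_\infty\big)\to\frac{(\mu\bar\mu)^2}{\lambda^2\mu}\int_{-\infty}^\infty\frac{|v|\,dv}{e^{|v|}-1}=\frac\gamma3 .$$

### 3) Part (b): lower bound for the battery

Take a causal policy with storage $(0,B)$ and finite average age. Let $\langle\cdot\rangle$ denote the expectation averaged over $T$ slots. We omit terms that vanish as $T\to\infty$. These include $\mathbb EAI_i(T)/T$, because $AI_i(T)^2\le2\sum_{t=0}^TAI_i(t)$. Below, $o(1)$ refers to $N\to\infty$ with $B$ fixed, uniformly over policies.

We use the following notation for a slot:

- $\xi_i=AI_i/N$ at the start of the slot, and $g$ is its value for the arriving label.
- $\chi\in\{0,1\}$ indicates an actuation.
- $w=\mu-\langle\chi\rangle$ is the rate of wasted energy.
- $R=\langle\frac1N\sum_i\xi_i\rangle-F_\infty$ is the excess age.

*A potential function.* Put $\theta=1/\mu-1/\lambda$. Define $k$ by

$$k(0)=0,\qquad k'(\xi)=1/\mu-\xi+(\xi-\theta)^+,$$

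and let $p=k(\theta)>0$. The function $k$ is concave, $k(\xi)\le p+(\xi-\theta)/\lambda$, and $F_\infty=1/\mu-p\mu$.

In one slot, $\sum_ik(\xi_i)$ changes by $\frac1N\sum_ik'(\xi_i)-\chi k(g)+O(1/N)$. This change averages to zero. The arriving label is uniform and independent of the past, so

$$\lambda R\ge\big\langle\Lambda_1(g-\theta)^+-\chi(g-\theta)\big\rangle+\lambda pw-o(1). \tag{10}$$

In particular,

$$\langle\chi(\theta-g)^+\rangle+\lambda pw\le\lambda R+o(1). \tag{11}$$

*The age profile.* Let $\nu(\xi)$ be the fraction of processes with $\xi_i>\xi$, and put $\zeta(\xi)=\nu(\xi)-(1-\mu\xi)$. The quantity $N(1-\nu(\xi))$ counts the distinct processes actuated in the last $n=\lfloor N\xi\rfloor$ slots. It is at most $B$ plus the energy harvested in those slots. By the law of large numbers,

$$\langle(-\zeta(\xi))^+\rangle=o(1)\quad\text{uniformly for }0\le\xi\le\theta+1. \tag{12}$$

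An actuation shares $(n-Ng)^+$ such windows with the previous actuation of its process. Hence the average number of distinct processes is $n(\mu-w)-\langle\chi(n-Ng)^+\rangle$. With (11) and (12), this gives

$$\langle\zeta(\xi)^+\rangle\le CR+o(1)\quad\text{uniformly for }0\le\xi\le\theta, \tag{13}$$

where $C$ depends only on $\lambda$ and $\mu$.

*Prices for the battery levels.* Fix $\omega\in(0,\pi)$, and set

$$y_b=\frac{2\bar\mu\omega}{\lambda B}\tan\Big(\omega\Big(\frac12-\frac bB\Big)\Big),\qquad 0\le b\le B+1.$$

For large $B$, we have $\max_b|y_b|=O(1/B)$, which is less than $\min\{1,\theta,\lambda p\}$.

Let $b$ be the battery level at the start of a slot. The sum $y_1+\dots+y_b$ changes by at most $\Lambda_2y_{b+1}-\chi y_{b+\Lambda_2}$ plus $\lambda p$ per wasted energy packet. Its average change is zero. Writing $y=y_{b+\Lambda_2}$, we obtain from (10)

$$\begin{aligned}\lambda R+o(1)&\ge\big\langle\Lambda_1(g-\theta)^+-\chi(g-\theta-y)-\Lambda_2y_{b+1}\big\rangle\\&\ge\Big\langle\lambda\int_0^y\nu(\theta+v)\,dv-\Lambda_2y_{b+1}\Big\rangle .\end{aligned}$$

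The second step uses $\chi(g-\theta-y)\le\Lambda_1(g-\theta-y)^+$ and then averages over the data arrival and its label.

Now replace $\nu(\theta+v)$ by $1-\mu(\theta+v)=\mu/\lambda-\mu v$. By (12) for $y>0$ and (13) for $y<0$, this costs at most $O(1/B)R+o(1)$. Averaging over $\Lambda_2$ leaves

$$\mu\bar\mu(y_b-y_{b+1})-\frac{\lambda\mu}2\big(\bar\mu y_b^2+\mu y_{b+1}^2\big)=\frac{2\mu\bar\mu^2\omega^2}{\lambda B^2}+O(B^{-3}).$$

The equality holds uniformly in $b$, because $\tan'=1+\tan^2$. Let $N\to\infty$, then $B\to\infty$, and then $\omega\to\pi$. This gives $\liminf_BB^2(G^-(B)-F_\infty)\ge2\gamma$.

### 4) Part (b): upper bound for the battery

For a constant $L$, define a probability vector by

$$V_b\propto\sin^2\frac{\pi(b+L)}{B+2L},\qquad0\le b\le B.$$

Set $\alpha_0=0$, $\alpha_{B+1}=\mu$, and

$$\alpha_e=\frac{\mu V_{e-1}}{\mu V_{e-1}+\bar\mu V_e},\qquad1\le e\le B.$$

The ratios $V_e/V_{e-1}$ lie between $(1+1/L)^{-2}$ and $(1+1/L)^2$. We can therefore fix $L$, independently of $B$, so that $\alpha_e\in[\mu/2,\lambda]$ for $e\ge1$.

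Let $e=b+\Lambda_2$ be the available energy. Let $z$ be the rank of the arriving label in decreasing order of age. The policy actuates if $z-U\le N\alpha_e/\lambda$, where $U$ is an independent uniform variable on $(0,1)$.

The battery level is then a birth–death chain. It moves from $e-1$ to $e$ with probability $\mu\bar\alpha_e$ and back with probability $\bar\mu\alpha_e$. By detailed balance, its stationary vector is $V$. Expectations over $e$ below are taken in stationarity.

The old processes of any window occupy the first ranks. Their number and the battery level thus satisfy Lemma 2, with

$$\psi(u)=\phi(\lambda u),\qquad \phi(\alpha)=\mathbb E\min\{\alpha,\alpha_e\}.$$

The battery level at the start of the window converges in law to $V$. The exponential bound in Lemma 2 lets us pass to this limit in the sum over $x$. Hence $G^+(B)-F_\infty$ is at most (9).

The waste rate is $w=\mu-\mathbb E\alpha_e=\mu\bar\mu V_B=O(B^{-3})$. Moreover,

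$$\ell-\phi=\begin{cases}\mathbb E(\alpha-\alpha_e)^+,&\alpha\le\mu,\\ w+\mathbb E(\alpha_e-\alpha)^+,&\alpha\ge\mu.\end{cases}$$

A Riemann sum gives

$$\mathbb E(\alpha_e-\mu)^2=(\mu\bar\mu)^2\sum_{e=1}^B\frac{(V_{e-1}-V_e)^2}{\mu V_{e-1}+\bar\mu V_e}+O(B^{-3})\sim\frac{4\pi^2(\mu\bar\mu)^2}{B^2}.$$

With $d=1+\min\{e,B+1-e\}$, the value $e$ has probability $O(d^2/B^3)$, and $|\alpha_e-\mu|=O(1/d)$. Thus $\mathbb E|\alpha_e-\mu|^3=O(B^{-3}\log B)$.

The weight $\alpha/(\ell\phi)$ in (9) is bounded, since $\phi\ge\mu\min\{\alpha,\mu/2\}$. It equals $1/\mu+O(|\alpha-\mu|+1/B)$, since $\ell-\phi=O(1/B)$. Therefore (9) equals

$$\frac{\mathbb E(\alpha_e-\mu)^2}{2\lambda^2\mu}+O(B^{-3}\log B)\sim\frac{2\gamma}{B^2}.$$

This proves (4). The exchange rate follows, because $G^\pm$ is nonincreasing in $B$. ∎

## Appendix D: Proof of Theorem 4: Unequal Processes

For part (b), apply (2) with $x=\lceil XN\rceil$ to a nearly optimal causal policy. The cost rises by at most

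$$S(X+1)/H+\max_m\big(f_m(\infty)-f_m(X)\big).$$

Let $N\to\infty$ and then $X\to\infty$.

For part (a), we record how often an anticipating policy $\tau$ actuates processes of each age. We then reproduce these frequencies with a causal cache.

### 1) A concave throughput

Give the packets independent uniform marks in $[0,1]$. Let $r_n(\alpha)$ be the number of services in $n$ slots when the packets with marks at most $\alpha$ are offered to the queue.

A nonempty initial queue can only increase the number of services, so these counts are superadditive over adjacent intervals. Kingman's theorem [13] states that a stationary ergodic superadditive array with $0\le r_n\le n$ has $r_n/n$ converging in $L^1$ to a constant. Call this constant $\varphi(\alpha)$.

Adding one packet changes $r$ by $0$ or $1$, so $\varphi$ is nondecreasing and 1-Lipschitz. Monotonicity of $r_n$ in $\alpha$ then gives

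$$\epsilon_n:=\mathbb E\sup_\alpha|r_n(\alpha)/n-\varphi(\alpha)|\to0. \tag{14}$$

Consider the original queue from the slot of an added packet onward. The added packet increases $r(D)$ exactly when that queue leaves an energy packet unused no later than it first ends a slot full. By (Q1), enlarging $D$ can only destroy this event. Thus all mixed second differences of $r$ are nonpositive. It follows that $\mathbb Er_n(\alpha)$ is concave in $\alpha$, and so is $\varphi$.

### 2) The frequencies of $\tau$

Fix $\eta>0$ and an integer $L\ge1$, and put $X=L\eta$. Cut time into blocks of $n=\lceil\eta N\rceil$ slots. At the start of a block, a process of group $m$ has *class* $c=(m,a)$. Here $a$ is the number of immediately preceding blocks in which it was not actuated, capped at $L$.

Choose a sequence of horizons along which the following averages converge. Let $N_c$ be the average expected size of class $c$. Let $Y_c$ be the average expected number of its members actuated in a block. Flow balance gives

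$$N_{m,a}=\sum_{a'\ge a}Y_{m,a'}\ \ (a<L),\qquad N_{m,L}\ge Y_{m,L},\qquad\sum_aN_{m,a}=|\mathcal G_m|. \tag{15}$$

A process of class $(m,a)$ had AoA at least $(a-1)n$ throughout the preceding block. Hence

$$J_A(\tau)\ge\frac1N\sum_{m,a}N_{m,a}\,f_m\big((a-1)^+\eta\big). \tag{16}$$

For a set $\Gamma$ of classes, put $\alpha(\Gamma)=\sum_{(m,a)\in\Gamma}p_mN_{m,a}/|\mathcal G_m|$. Let $D$ be the packets of these classes that arrive in a given block. By (Q1) and (Q2), at most $K+r(D)+S$ members of these classes are actuated in the block.

Apart from the first $H$, the labels in the block are independent of the class memberships and the arrival times. Equation (14) and Jensen's inequality therefore give

$$\sum_{c\in\Gamma}Y_c\le n\varphi(\alpha(\Gamma))+n\epsilon_n+2S+H. \tag{17}$$

Round each $Y_c$ down and recompute the $N_c$ from (15), placing the remaining processes in the classes $(m,L)$. All counts change by $O(1)$. By (17), there is $\epsilon=o(1)$, independent of $\tau$, such that $y_c=(Y_c/n-\epsilon)^+$ satisfies

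$$\sum_{c\in\Gamma}y_c\le\varphi(\alpha(\Gamma))\quad\text{for all }\Gamma. \tag{18}$$

For an ordering $o=(c_1,c_2,\dots)$ of the classes, define

$$y^o_{c_k}=\varphi\big(\alpha(\{c_1,\dots,c_k\})\big)-\varphi\big(\alpha(\{c_1,\dots,c_{k-1}\})\big).$$

Take any nonnegative weight vector $v$, and let $o$ sort the classes by decreasing weight. Summation by parts in (18) gives $v\cdot y\le v\cdot y^o$. By the separating hyperplane theorem, $y$ is coordinatewise at most a convex combination of the vectors $y^o$.

### 3) A causal imitation

Assign the processes to *virtual* classes of the fixed sizes $N_c$, respecting their groups. Divide each block into sub-blocks, one per ordering, with lengths proportional to the coefficients of the convex combination, up to rounding.

Empty the cache at the start of each sub-block. Within a sub-block, actuate the packet of highest virtual class in its ordering whenever energy arrives. On overflow, evict the packet of lowest virtual class. Packets with equal labels are kept separately.

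The packets of the first $k$ classes then behave exactly like the queue offered those packets. By (14), the number $Z_c$ of class-$c$ packets actuated in a block satisfies $\mathbb E(Y_c-Z_c)^+=o(N)$. The expected number of pairs of packets with equal labels in a block is at most $n^2/(\beta N)$. So the numbers of distinct actuated processes fall short of the targets $Y_c$ by an expected total of at most $\eta^2N/\beta+o(N)$.

At the end of the block, move exactly $Y_c$ members of each virtual class $c=(m,a)$ to $(m,0)$, preferring those actually actuated. Move the others to $(m,\min\{a+1,L\})$. By (15), the class sizes remain constant. The resulting policy is causal.

A process in a virtual class $(m,a)$ with $a<L$ has AoAI at most $(a+2)n$ throughout the block, unless its last move to $(m,0)$ was made without an actuation. After the first $L$ blocks, the expected number of such exceptions is at most

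$$L\big(\eta^2N/\beta+o(N)\big)=X\eta N/\beta+o(N).$$

We bound the penalty in class $(m,L)$ by $f_m(\infty)$. Comparison with (16) yields

$$J_N\le J_A(\tau)+\max_m\sup_\xi\big(f_m(\xi+4\eta)-f_m(\xi)\big)+\max_m\big(f_m(\infty)-f_m(X-\eta)\big)+\frac{X\eta}\beta+o(1).$$

Each $f_m$ is uniformly continuous. Let $N\to\infty$, then $\eta=X/L\to0$, and then $X\to\infty$. ∎
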